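# One Query Strategy for All Target Models: Sharp Asymptotic Query Complexity for Tame Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Active learning (AL) is commonly regarded as model-dependent: labels selected for one model need not suit another. We prove that this dependence disappears asymptotically for a broad family of problems. Suppose that the ground truth is *tame*, that is, definable in a fixed o-minimal structure, as are finite networks built from the usual activations, pooling, normalization and attention. Suppose also that the data have a bounded density on a cube that is locally bounded away from zero. We construct one learner, told nothing about the ground truth or the target models, that recovers all labels of a noise-free pool of $N$ points with $d\log_2N+O(\log\log N)$ queries, with probability tending to one. Here $d$ is the least number of real parameters that describe the ground truth. Consequently, $(d+o(1))\log_2(1/\varepsilon)$ queries train any collection of target models to excess error $\varepsilon$. If labels are wrong with probability at most an unknown $\eta<1/2$, the constant becomes $d/(1-H(\eta))$, where $H$ is the binary entropy. For binary labels, both constants are optimal for almost all weights of every tame architecture, even among learners that know the architecture. The lower-order terms depend on the ground truth and the distribution, and we make no claim of computational efficiency.

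**Index Terms**—Active learning, query complexity, multiple target models, o-minimal structures.

## 1 Introduction

A labeled dataset is often used to train many models, including some designed after the data were collected. This causes no difficulty for random sampling. It is a recognized obstacle for active learning, whose queries are usually chosen with one model in mind [2].

Huang, Li and Tang [1] formalized this problem as active learning for multiple target models. They showed that when the ground truth belongs to one of the models, it suffices to learn their union. Combined with [3], this gives a target-dependent query complexity of $o(1/\varepsilon)$. Their polylogarithmic bound requires a bounded disagreement coefficient. That requirement is restrictive for deep models, because a network with a few spare units can change its prediction near any single point. Two issues are therefore unresolved: whether exponential savings are possible for such models, and how much is lost by serving many of them. We ask the following question. *Can one query strategy, fixed before any model is named, be as label-efficient as a strategy designed for the correct model?*

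We answer it affirmatively in the target-dependent asymptotic regime. All our results concern a tame ground truth and a regular distribution (Definitions 1 and 2). Our contributions are as follows.

1) We give one learner that recovers a noise-free pool of $N$ labels with $d\log_2N+O(\log\log N)$ queries, with probability tending to one. Here $d$ is at most the number of weights of any network that computes the ground truth. Any training procedure can then be run on exactly the data it would receive under full supervision.

2) We deduce that $(d+o(1))\log_2(1/\varepsilon)$ queries suffice for all target models simultaneously. The models may be infinite in number, and none needs to contain the ground truth.

3) We prove a stronger form of the first result. For any prescribed code, the pool can be labeled with as many queries as the code uses bits for its labels, plus $O(\log\log N)$.

4) Under bounded noise of unknown level $\eta$, we obtain the constant $d/(1-H(\eta))$. For binary labels, we prove a matching lower bound for almost all weights of every tame architecture.

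The main step is a structure theorem. Every tame classifier, however degenerate its given parametrization, belongs to a well-conditioned family of minimal dimension, and these families come from one fixed countable list.

Section 2 reviews related work, and Section 3 states the results. Section 4 proves the structure theorem. Section 5 presents and analyzes the learner. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related Work

### 2.1 Learning Multiple Target Models

Besides the reduction to the union, [1] gives an agnostic algorithm whose general bound is a sum over the models. For regression on several fixed representations, [4] samples by maximum Lewis weights. Both methods take the models as input. We use the projection argument of [1, Theorem 1] to pass from one accurate classifier to all target models.

### 2.2 Active Learning

Uniformly over targets, even intervals require $\Omega(1/\varepsilon)$ queries [5]. Balcan, Hanneke and Vaughan [3] therefore studied target-dependent bounds. They obtained $o(1/\varepsilon)$ for VC classes, and exponential savings for classes that decompose into countably many easy subclasses. Our use of a countable list follows their idea. This line of work was developed in [6], [7].

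The closest result to ours is due to Friedman [8]. He proved exponential savings for a given parametric class under smoothness and non-degeneracy assumptions. We derive the needed regularity for every tame target, do not need to know the class, and determine the leading constant. Other results treat smooth boundaries [9], neural learners in nonparametric problems [10], halfspaces [11], [12], and decision trees [13]. With arbitrary yes/no questions, query complexity is governed by metric entropy [14]. In our setting, labels of pool points turn out to be asymptotically as informative as such questions.

We rely on several established tools. Generic points and canonical representatives are standard in o-minimal geometry [15]. Lemma 1 adapts a bounded-variation argument from [17], and a related generic Lipschitz theorem appears in [18]. We also use alphabetic search trees [19], two-part codes [20], and probabilistic bisection [21], [22]. The idea of searching again among the positions visited by bisection appears in [23].

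## 3 Query Complexity of Multiple Models

### 3.1 Notations and Definitions

Let $\mathcal X=(0,1)^p$ and let $\mathcal Y=\{1,\dots,L\}$. Logarithms are binary, $|\cdot|$ is the maximum norm on vectors, and "a.e." refers to Lebesgue measure. Given the data distribution $\mathcal D_X$ and the ground truth $h^*$, put
$$\rho(h,g)=\mathbb P_{x\sim\mathcal D_X}(h(x)\ne g(x)),\qquad \mathrm{err}(h)=\rho(h,h^*).$$

Fix an o-minimal expansion of the real field in a countable language. A set or map is *definable* if a first-order formula with real parameters describes it, and *0-definable* if no parameters are needed. O-minimality means that every definable subset of $\mathbb R$ is a finite union of points and intervals. There are only countably many 0-definable sets.

The reader may take $(\mathbb R,+,\cdot,<,\exp,\mathrm{erf})$, which is o-minimal by [16]. It defines ReLU, hard-swish, sigmoid, GELU, pooling, normalization, softmax attention and argmax. Every finite architecture built from these operations is a 0-definable family indexed by its weights.

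**Definition 1** (Tame classifier). *A classifier $h:\mathcal X\to\mathcal Y$ is tame if it is definable. Its dimension $\dim(h)$ is the least $d\ge0$ such that $h$ agrees a.e. with a member of some 0-definable family $(h_w)_{w\in\mathbb R^d}$.*

**Definition 2** (Regular distribution). *The distribution $\mathcal D_X$ is regular if it has a bounded density that is bounded away from zero on every compact subset of $\mathcal X$.*

Gaussian mixtures with nonsingular covariances on $\mathbb R^p$ become regular after the coordinatewise map $t\mapsto \frac12+\frac{t}{2+2|t|}$.

The pairs $(x_t,y_t)$, $t\le N$, are i.i.d. The learner sees the pool $x_1,\dots,x_N$ and queries labels adaptively. The *noise is bounded by $\eta<1/2$* if $\mathbb P(y_t\neq h^*(x_t)\mid x_t)\le\eta$. Write $\boldsymbol y^*=(h^*(x_t))_{t\le N}$ for the clean labeling, and put $\kappa_\eta=1-H(\eta)$.

**Definition 3** (Code). *A code assigns to every pool a function $\pi:\mathcal Y^N\to[0,1]$ with $\sum_{\boldsymbol y}\pi(\boldsymbol y)\le1$. The length of $\boldsymbol y$ is $\log(1/\pi(\boldsymbol y))$.*

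Codes and learners are assumed measurable. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, or as $\varepsilon\to0$. The speed of convergence and the constants in $O(\cdot)$ may depend on $h^*$, $\mathcal D_X$ and $\eta$. The learners in our upper bounds know none of these.

### 3.2 Main Results

**Theorem 1.** *For every code $\pi$ there is a learner with the following property. For every tame $h^*$ and regular $\mathcal D_X$, given noise-free labels, w.h.p. it makes at most*
$$\min\Big\{\log\frac1{\pi(\boldsymbol y^*)},\ \dim(h^*)\log N\Big\}+O(\log\log N)$$
*queries, outputs $\boldsymbol y^*$ exactly, and outputs a classifier $\hat h$ with $\mathrm{err}(\hat h)=O(N^{-1}\log\log N)$.*

**Theorem 2.** *For every code $\pi$ there is a learner with the following property. For every tame $h^*$, regular $\mathcal D_X$ and noise bounded by $\eta<1/2$, w.h.p. it makes at most*
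$$\frac1{\kappa_\eta}\min\Big\{\log\frac1{\pi(\boldsymbol y^*)},\ \dim(h^*)\log N\Big\}+O(\log^{3/4}N)$$
*queries and outputs $\hat h$ with $\mathrm{err}(\hat h)=O(N^{-1}\log^4N)$.*

Both theorems are proved in Section 5. They yield our guarantee for multiple models.

**Corollary 1.** *There is one query strategy such that, for every tame $h^*$, regular $\mathcal D_X$ and noise bounded by $\eta<1/2$, the following holds w.h.p. It makes at most*
$$\Big(\frac{\dim(h^*)}{\kappa_\eta}+o(1)\Big)\log\frac1\varepsilon$$
*queries. For every nonempty hypothesis space $\mathcal C$ simultaneously, its output and $\mathcal D_X$ determine some $\hat h_{\mathcal C}\in\mathcal C$ with $\mathrm{err}(\hat h_{\mathcal C})\le\inf_{h\in\mathcal C}\mathrm{err}(h)+\varepsilon$.*

*Proof.* Apply Theorem 2 with any code and $N=\lceil\varepsilon^{-1}\log^5(1/\varepsilon)\rceil$. Then $\mathrm{err}(\hat h)\le\varepsilon/4$ w.h.p. As in [1], let $\hat h_{\mathcal C}$ minimize $\rho(\cdot,\hat h)$ over $\mathcal C$, up to $\varepsilon/2$. For every $h\in\mathcal C$,
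$$\mathrm{err}(\hat h_{\mathcal C})\le\rho(\hat h_{\mathcal C},\hat h)+\tfrac\varepsilon4\le\rho(h,\hat h)+\tfrac{3\varepsilon}4\le\mathrm{err}(h)+\varepsilon.\qquad\square$$

For a VC class, unlabeled data can replace knowledge of $\mathcal D_X$ in this last step. The next theorem, proved in Section 6, shows that knowing the model does not improve the constant.

**Theorem 3.** *Let $(h_v)_{v\in\mathbb R^k}$ be a 0-definable family of binary classifiers, and let $\mathcal D_X$ be regular. Suppose that answers are flipped independently with probability $\eta\in[0,1/2)$. Consider any learner, which may know the family, $\mathcal D_X$, $\eta$ and the desired accuracy $2^{-s}$, and may query arbitrary points. For almost every $v$ with $\dim(h_v)\ge1$ and every $\gamma\in(0,1)$, the probability that it reaches error $2^{-s}$ on the target $h_v$ within $(1-\gamma)s\dim(h_v)/\kappa_\eta$ queries tends to zero as the integer $s$ tends to infinity.*

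The freedom to choose the code also gives a comparison that holds at every tame target.

**Corollary 2.** *Let $\mathcal B_1,\mathcal B_2,\dots$ be randomized learners that query a pool with noise-free binary labels and output a labeling. There is a learner $\mathcal A$ such that, for every tame $h^*$, regular $\mathcal D_X$ and fixed $i$, the following holds w.h.p. The learner $\mathcal A$ outputs $\boldsymbol y^*$, and if $\mathcal B_i$ does too, then $\mathcal A$ uses at most $O(\log\log N)$ more queries than $\mathcal B_i$.*

*Proof.* Let $q_i(\boldsymbol y)$ be the number of queries of $\mathcal B_i$ on labels $\boldsymbol y$, set to $\infty$ if its output is wrong. By Kraft's inequality, $\pi_i(\boldsymbol y)=\mathbb E\,2^{-q_i(\boldsymbol y)}$ is a code, where the expectation is over internal randomness. By Markov's inequality, $q_i(\boldsymbol y^*)\ge\log(1/\pi_i(\boldsymbol y^*))-\log\log N$ with probability at least $1-1/\log N$. Apply Theorem 1 to $\sum_i2^{-i}\pi_i$. □

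**Remark 1.** Let $z$ be the first coordinate of $x$, and consider the ReLU model $\mathrm{sign}(z-a+b\max\{0,1-|uz-c|\})$ with a threshold as the target. A narrow bump can flip any one pool point. Hence every unqueried point stays in the disagreement region, and CAL [24] queries the whole pool. Theorem 1 uses at most $\log N+O(\log\log N)$ queries. Targets with a hidden narrow bump also show why the convergence cannot be uniform in $h^*$.

**Remark 2.** Exact labeling extends to data on manifolds and to distributions with atoms, if a tame generator is known. Suppose that $x=G(z)$ for a known definable map $G$ and a known regular law of $z$. Draw each $z_t$ from its conditional law given $x_t$, and apply Theorem 1 to the tame classifier $h^*\circ G$.

## 4 Regular Parametrizations of Tame Classifiers

For a family $(h_w)$ and a parameter set $Q$, let $\mathrm{DIS}(Q)$ be the set of $x$ for which $h_w(x)$ is not constant over $w\in Q$. Cubes are closed and axis-parallel. A point $x$ *splits $Q$ at $(i,t)$ with tolerance $\tau$* if there are labels $a\ne b$ such that, for all $w\in Q$,
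$$w_i\le t-\tau\ \Rightarrow\ h_w(x)=a,\qquad w_i\ge t+\tau\ \Rightarrow\ h_w(x)=b.$$

**Definition 4** (Chart). *A chart of dimension $m\ge1$ is a 0-definable family $(h_w)_{w\in[0,1]^m}$ for which there is a constant $K$ such that every cube $Q\subseteq[0,1]^m$ of side $r>0$ satisfies the following.*

*(C1) $\mathrm{vol}(\mathrm{DIS}(Q))\le Kr$.*

*(C2) For every $i\le m$, every $t$ in the $i$-th side of $Q$ and every $\theta\in(0,1]$, the points of $[1/K,1-1/K]^p$ that split $Q$ at $(i,t)$ with tolerance $\theta r$ have volume at least $\theta^pr/K$.*

*A chart of dimension zero is a single 0-definable classifier.*

There are countably many charts. For every chart and regular $\mathcal D_X$, there are $c,C>0$ with
$$c|w-v|\le\rho(h_w,h_v)\le C|w-v|.\tag{1}$$
To see this, take a cube of side $|w-v|$ containing $w$ and $v$. The upper bound follows from (C1). For the lower bound, apply (C2) with $\theta=1/2$ at the midpoint of a coordinate attaining $|w-v|$.

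**Theorem 4.** *Every tame classifier $h^*$ agrees a.e. with a member of a chart of dimension $\dim(h^*)$.*

### 4.1 Tools from O-minimal Geometry

We use the following standard facts [15, Chapters 3, 4, 6 and 7].

- **Cell decomposition.** Given finitely many 0-definable sets and maps on $\mathbb R^n$, there is a finite partition into 0-definable $C^2$ cells such that each set is a union of cells and each map is $C^2$ on each cell of its domain. In a cell, each coordinate either equals a $C^2$ function of the preceding ones or ranges strictly between two such functions, possibly $\pm\infty$. The projections of the cells onto the initial coordinates again form a cell decomposition.
- **Frontiers.** For a cell $\Gamma$, the frontier $\overline\Gamma\setminus\Gamma$ is closed and has smaller dimension than $\Gamma$.
- **Uniform finiteness.** In a definable family of sets, the number of connected components is bounded. In a definable family of univariate functions, the number of $C^1$ monotone pieces is bounded.
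- **Choice.** A 0-definable family of nonempty sets has a 0-definable choice function, which can be taken to have equal values on equal sets. The same holds with parameters.

A definable set is null exactly when its interior is empty. Thus "a.e." is a first-order condition.

Call $w\in\mathbb R^d$ *generic* if it lies in no 0-definable null set. Almost every point is generic. Cell decomposition has two consequences.

**(G1)** A 0-definable set containing a generic point contains a neighborhood of it. A 0-definable map defined at a generic point is $C^2$ near it.

**(G2)** If $(h_w)$ is a 0-definable family and $w\in\mathbb R^d$ is not generic, then $\dim(h_w)<d$. Indeed, $w$ lies in a 0-definable cell of smaller dimension, whose free coordinates can serve as parameters.

**Lemma 1.** *Let $U$ be an open box with rational corners containing a generic point $w^*$. Let $F:U\times\mathcal X\to[0,1]$ be 0-definable and 1-Lipschitz in $x$. Then there is $C$ such that $|F(w,x)-F(v,x)|\le C|w-v|$ for all $x$ and all $w,v$ near $w^*$.*

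*Proof.* For rational $x$, the function $F(\cdot,x)$ is continuous at $w^*$ by (G1). Since $F$ is 1-Lipschitz in $x$ and $\mathcal X$ is bounded, the map $w\mapsto F(w,\cdot)$ is continuous at $w^*$ in the supremum norm. This property of $w^*$ is 0-definable, so it holds nearby. After shrinking $U$, the function $F$ is jointly continuous.

Let $O$ be the open set of points near which $F$ is $C^1$. Its complement in $U\times\mathcal X$ is null. Fix a coordinate $i$, and put
$$B(w)=\sup\{|\partial_{w_i}F(w,x)|:(w,x)\in O\},\qquad\sup\emptyset=0.$$

Suppose that $B(w^*)=\infty$. By (G1), $B$ is infinite on a segment $w(t)=w^*+te_i$, $0\le t\le\tau$, with $\tau>0$. Choose $x_R(t)$, definably in $(R,t)$, so that $(w(t),x_R(t))\in O$ and $|\partial_{w_i}F|\ge R$ there. Put $\phi_R(t)=F(w(t),x_R(t))$. For all but finitely many $t$, the chain rule gives
$$R\le|\phi_R'(t)|+\sum_{l=1}^p|x_{R,l}'(t)|.$$
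The functions $\phi_R$ and $x_{R,l}$ take values in $[0,1]$. By uniform finiteness, the integral of the right side is bounded independently of $R$. This is impossible for large $R$.

Hence $B(w^*)$ is less than some integer $C_i$, and by (G1) we have $B<C_i$ near $w^*$. Almost every line in direction $e_i$ meets the complement of $O$ in a null, hence finite, set. So, near $w^*$, the function $F$ is $C_i$-Lipschitz along these lines, and by continuity along all such lines. Summing over $i$ proves the lemma. □

### 4.2 Proof of Theorem 4

Let $d=\dim(h^*)$. The case $d=0$ is immediate, so assume $d\ge1$. Take a 0-definable family $(h_w)_{w\in\mathbb R^d}$ and $w^*$ with $h_{w^*}=h^*$ a.e.

*Step 1: the family is locally identifiable.* Write $w\sim v$ if $h_w=h_v$ a.e. Choose a 0-definable map $\sigma$ that selects one representative of each class, and replace $w^*$ by $\sigma(w^*)$. By (G2), $w^*$ is generic. Since $\sigma(w^*)=w^*$, (G1) gives $\sigma(w)=w$ on an open box $U\ni w^*$ with rational corners. Thus distinct points of $U$ are inequivalent. We will shrink $U$ finitely many times.

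*Step 2: the decision boundary.* Say that $(w,x)\in\mathbb R^d\times\mathcal X$ has *stable label* $a$ if $h_v(z)=a$ for almost all $(v,z)$ near $(w,x)$. Let $Z$ be the set of pairs with no stable label. It is 0-definable and relatively closed.

Take a cell decomposition of $\mathbb R^{d+p}$ compatible with $Z$ and with the level sets of $(w,x)\mapsto h_w(x)$. Open cells do not meet $Z$, and on them the label is stable. Shrink $U$ into an open cell of the projected decomposition. For $w\in U$, every non-open cell has a null fiber. In particular, the fiber $Z_w$ is null.

Redefine $h_w(x)$ to be the stable label off $Z$, and to be $1$ on $Z$. This changes each $h_w$, $w\in U$, only on a null set. Now $(w,x)\mapsto h_w(x)$ is locally constant off $Z$.

Let $Z'$ be the union of the cells in $Z$ of dimension at most $d+p-2$ and the frontiers of all cells in $Z$. It is closed and has dimension at most $d+p-2$. Decompose $Z'$ into cells and shrink $U$ again. The part of $Z'$ over $U$ is then a finite union of sets
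$$\{(w,\psi(w,s)):w\in U,\ s\in(0,1)^e\},\qquad e\le p-2,\quad\psi\in C^1.\tag{2}$$

Call the points of $Z\setminus Z'$ over $U$ *wall points*. A wall point lies in a cell of dimension $d+p-1$, and in the closure of no other cell in $Z$. Near it, $Z$ is therefore a graph
$$x_l=g(w,x'),$$
where $x'$ omits the coordinate $x_l$, and $g$ is the 0-definable $C^2$ function given by the cell. Locally, the label is constant on each side of the graph. The two labels differ, since otherwise the point would have a stable label.

*Step 3: disagreement regions are thin.* Apply Lemma 1 to $F(w,x)=\min\{1,\mathrm{dist}(x,Z_w)\}$, and shrink $U$ accordingly. Let $Q\subset U$ be connected with diameter at most $r>0$, and fix $v\in Q$. If $x\in\mathrm{DIS}(Q)$, then $x\in Z_w$ for some $w\in Q$, so $F(v,x)\le Cr$. When $t=2Cr\le1$, it follows that $\mathrm{DIS}(Q)\subseteq Z_v+[-t,t]^p$.

Build this set by thickening $Z_v$ in one coordinate at a time. At each step, the current set meets every line in that direction in a bounded number of intervals and points, uniformly in $v$ and $t$. Each step therefore adds $O(t)$ volume. Since $Z_v$ is null,
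$$\mathrm{vol}(\mathrm{DIS}(Q))\le C'r,\tag{3}$$
with $C'$ independent of $Q$. For $2Cr>1$, this holds trivially once $C'\ge2C$.

*Step 4: every parameter direction moves some wall.* Let $S(w)$ be the span of the vectors $\nabla_wg(w,x')$ over all wall points $(w,x)$ above $w$. We claim that $S(w^*)=\mathbb R^d$.

Suppose not. By (G1), $S(w)\ne\mathbb R^d$ near $w^*$. Choose a 0-definable unit vector $\xi(w)\perp S(w)$. By (G1), the field $\xi$ is $C^2$ near $w^*$, so it has a nonconstant integral curve $w(t)$ in $U$. Let
$$E=\{x:(w(t),x)\in Z\text{ for some }t\}.$$

By (2), the contribution of $Z'$ to $E$ is covered by $C^1$ images of sets of dimension at most $p-1$, and is null. Near a wall point, we have $\frac{d}{dt}g(w(t),x')=\nabla_wg\cdot\xi=0$. The local contribution to $E$ thus lies in a single hypersurface. Countably many such neighborhoods suffice, so $E$ is null.

For $x\notin E$, the label $h_{w(t)}(x)$ is locally constant in $t$, hence constant. All points of the curve are therefore equivalent. This contradicts Step 1 and proves the claim.

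*Step 5: wall positions as coordinates.* Choose $d$ wall points above $w^*$, with graph functions $g_i$ and positions $x'=z_i$, such that the vectors $\nabla_wg_i(w^*,z_i)$ are independent. By continuity, the $z_i$ can be taken rational. The map
$$w\mapsto(g_1(w,z_1),\dots,g_d(w,z_d))$$
is a 0-definable local $C^2$ diffeomorphism. Use it to reparametrize the family on a small cube with rational corners around the image of $w^*$, and rescale that cube to $[0,1]^d$. In the new parameters,
$$g_i(w,z_i)=c_i+\lambda w_i$$
for constants $c_i$ and $\lambda>0$. The change of parameters is Lipschitz, so (3) gives (C1).

If the cube is small enough, there are $A\ge1$ and $\beta\in(0,\lambda/2]$ with the following properties. Whenever $v,w\in[0,1]^d$, $|x'-z_i|\le1/A$ and $|x_l-g_i(v,x')|\le\beta$, the point $x$ lies in a fixed compact subset of $\mathcal X$, and $(w,x)$ lies in the neighborhood where the $i$-th graph separates two labels. Also, since the mixed second derivatives are bounded,
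$$\|\nabla_wg_i(w,x')-\lambda e_i\|_1\le A\lambda|x'-z_i|.$$

Given $Q,i,t,\theta$ as in (C2), pick $v\in Q$ with $v_i=t$. For $w\in Q$ and $|x'-z_i|\le\theta/(2A)$,
$$|g_i(w,x')-g_i(v,x')-\lambda(w_i-t)|\le\lambda\theta r/2.$$
Hence every $x$ with such an $x'$ and with $|x_l-g_i(v,x')|<\beta\theta r$ splits $Q$ at $(i,t)$ with tolerance $\theta r$. These points have volume $2\beta A^{1-p}\theta^pr$. This proves (C2). □

## 5 A Model-Independent Active Learner

The learner first identifies a chart that contains the ground truth, and then shrinks a cube of parameters in that chart. The identified chart need not have minimal dimension. We compensate by weighting each search with the code, so that the dimension of this chart affects only the lower-order term.

Enumerate the charts as $\mathcal H_1,\mathcal H_2,\dots$. Define a code $\pi_0$ as the law of the following random labeling. Choose $\mathcal H_j$ with probability $2^{-j}$, and choose a uniform cube $Q$ from its grid of side $1/N$. Label the pool outside $\mathrm{DIS}(Q)$ by the common prediction, and label the rest uniformly at random.

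By Theorem 4, some chart of dimension $\dim(h^*)$ contains $h^*$ up to a null set. By (C1), the disagreement region of its grid cube contains $O(1)$ pool points in expectation. Markov's inequality gives, w.h.p.,
$$\log(1/\pi_0(\boldsymbol y^*))\le\dim(h^*)\log N+O(\log\log N).\tag{4}$$

From now on, replace $\pi$ by the average of $\pi$, $\pi_0$ and the uniform code. This costs fewer than two bits and makes $\pi$ positive. It now suffices to prove Theorems 1 and 2 with the minimum replaced by $\log(1/\pi(\boldsymbol y^*))$, which is $O(\log N)$ w.h.p.

### 5.1 Selecting a Chart

Enumerate the classifiers that are constant on the cells of some dyadic grid as $s_1,s_2,\dots$. Query the first $n=\lceil\log\log N\rceil$ points, and let $\hat R$ denote the empirical error on them. Select the least $j$ such that
$$\min_{h\in\mathcal H_j}\hat R(h)\le\min_{l\le n}\hat R(s_l)+n^{-1/4}.\tag{5}$$
Such a $j$ exists because each $s_l$ is a chart.

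**Lemma 2.** *W.h.p., rule (5) selects the first chart $\mathcal H_{j^*}$ that contains a classifier equal to $h^*$ a.e.*

*Proof.* Put $R(h)=\mathbb P(h(x)\ne y)$. The noise bound gives
$$(1-2\eta)\,\mathrm{err}(h)\le R(h)-R(h^*)\le\mathrm{err}(h).$$
By Hoeffding's inequality and a union bound, w.h.p. $|\hat R-R|\le n^{-1/4}/2$ on $h^*,s_1,\dots,s_n$. Then $j^*$ satisfies (5). Since the $s_l$ are $\rho$-dense, the right side of (5) converges in probability to $R(h^*)$.

Fix $j<j^*$. By (1) and compactness, $\min_{\mathcal H_j}R>R(h^*)$. Moreover, $\hat R$ converges to $R$ uniformly on $\mathcal H_j$. To see this, cover the parameters by finitely many small cubes, and apply the law of large numbers to their centers and their disagreement regions, which are small by (C1). So $j$ violates (5) w.h.p. There are finitely many such $j$. □

### 5.2 Shrinking the Parameter Cube

Let $(h_w)_{w\in[0,1]^m}$ be the selected chart, and let $Q$ be a cube of side $r$. Divide its $i$-th side by points $t_0<\dots<t_M$ with spacing $\Delta=r/M$.

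For $1\le j<M$, a *probe at $j$* is a pool point that splits $Q$ at $(i,t_j)$ with tolerance $\Delta/2$. A label of a probe *reads right* if it is the label $b$ in the definition of splitting, and *reads left* otherwise. Designate one probe at each $j$.

Under any $w\in Q$, a probe reads right if $t_j\le w_i-\Delta/2$, and left if $t_j\ge w_i+\Delta/2$. At most one position satisfies neither condition. Hence there is $J\in\{0,\dots,M-1\}$ such that the designated probes read right exactly at the positions $j\le J$. This index $J=J(\boldsymbol y)$ depends only on the pool labeling $\boldsymbol y$ induced by $w$, and
$$t_J-\Delta/2<w_i<t_{J+1}+\Delta/2.\tag{6}$$

A *search* receives weights $\omega_0,\dots,\omega_{M-1}$ summing to one. It queries probes and returns a set $A$ of at most three consecutive indices. It is *correct* if $J(\boldsymbol y^*)\in A$. Sections 5.3 and 5.4 give the two searches that we use.

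---

**Algorithm 1** The model-independent learner

**Input:** pool, code $\pi$, threshold $T$.

1. Select a chart $(h_w)_{w\in[0,1]^m}$ by (5). If $m=0$, return its classifier.
2. Set $Q\leftarrow[0,1]^m$ and $r\leftarrow1$. Let $V$ be the set of pool labelings induced by $Q$.
3. **While** $Nr>T$:
   - Let $M$ be the largest power of two not exceeding $(Nr)^{1/(2p)}$, and let $\Delta=r/M$.
   - **For** $i=1,\dots,m$:
     - Designate probes for the $i$-th side of $Q$.
     - Run a search with weights $\omega_j=\pi(\{\boldsymbol y\in V:J(\boldsymbol y)=j\})/\pi(V)$, obtaining $A$.
     - Set $V\leftarrow\{\boldsymbol y\in V:J(\boldsymbol y)\in A\}$.
     - Choose a subinterval $I_i$ of the $i$-th side, of length $8\Delta$ and with endpoints in $\Delta\mathbb Z$, containing all points of that side allowed by (6) for $J\in A$.
   - Set $Q\leftarrow\prod_iI_i$ and $r\leftarrow8\Delta$. Remove from $V$ the labelings not induced by $Q$.
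4. **Return** $Q$ and $\hat h=h_w$, where $w$ is the center of $Q$.

If $M<16$, a needed probe is missing, or $V$ becomes empty, stop with an arbitrary output.

---

The interval $I_i$ exists because the allowed points fit in a grid interval of length $5\Delta$.

By Lemma 2, we may analyze the algorithm on the fixed chart $\mathcal H_{j^*}$. Let $w^*$ be the parameter of $h^*$ in it. Almost surely, $w^*$ induces $\boldsymbol y^*$. The case $m=0$ is immediate, so assume $m\ge1$.

The successive side lengths $r$ are deterministic. Call a cube of side $r$ *relevant* if it lies in $[0,1]^m$, contains $w^*$, and has corners in $(r/8)\mathbb Z^m$. There are at most $9^m$ relevant cubes of each side length. As long as all searches are correct, $Q$ is relevant and $\boldsymbol y^*\in V$.

**Lemma 3.** *Suppose that $T\to\infty$. The loop has $O(\log\log N)$ iterations, and for large $N$ each has $M\ge16$. There is $c>0$ such that w.h.p., for every iteration, relevant cube, coordinate and position, the pool contains at least $c\sqrt T$ probes.*

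*Proof.* Put $u=Nr>T$. The next value of $u$ is $8u/M<16u^{1-1/(2p)}$. For large $N$, this is at most $u^{1-1/(4p)}$, and $M\ge16$. This bounds the number of iterations.

Apply (C2) with $\theta=1/(2M)$. The expected number of probes at a given position is at least $2cNr/M^p\ge2c\sqrt u$, for a constant $c>0$. By Chernoff's inequality, there are fewer than $c\sqrt u$ with probability at most $e^{-c\sqrt u/4}$. The failure probability of one iteration is thus at most $9^mmu\,e^{-c\sqrt u/4}$. The values of $u$ exceed $T$ and at least halve at each iteration. So the sum of these bounds tends to zero. □

Write $\omega(A)=\sum_{j\in A}\omega_j$. Each search multiplies $\pi(V)$ by $\omega(A)$, and no step increases $\pi(V)$. If all searches are correct, then
$$\sum_{\text{searches}}\log\frac1{\omega(A)}\le\log\frac1{\pi(\boldsymbol y^*)},\qquad\mathrm{err}(\hat h)=O(T/N).\tag{7}$$
The second bound follows from (1).

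### 5.3 Noise-Free Labels

*Proof of Theorem 1.* Take $T=\log\log N$. Querying the designated probe at $j$ answers the comparison "$J(\boldsymbol y^*)\ge j$?". The Gilbert–Moore theorem [19] states that, for ordered outcomes with positive weights $\omega_j$ summing to one, some comparison tree identifies outcome $j$ within $\log(1/\omega_j)+2$ comparisons. Use this tree on the indices of positive weight, and return $A=\{J(\boldsymbol y^*)\}$.

By Lemma 3 and (7), w.h.p. the searches cost at most $\log(1/\pi(\boldsymbol y^*))+O(\log\log N)$ queries in total, and $\hat h$ has the stated error.

Finally, query every pool point in $\mathrm{DIS}(Q)$, and label the others by $\hat h$. This recovers $\boldsymbol y^*$ because $w^*\in Q$. The final cube is one of at most $9^m$ fixed cubes of side at most $T/N$. By (C1) and Chernoff's inequality, their disagreement regions contain $O(T)$ pool points w.h.p. Adding these queries and the $n$ initial ones completes the proof. □

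### 5.4 Labels with Unknown Bounded Noise

Put $\ell=\lceil\log N\rceil$ and $T=\ell^4$. A *reading at $j$* queries a previously unqueried probe at $j$. By convention, position $0$ always reads right and position $M$ always reads left.

Condition on the pool, and write $J=J(\boldsymbol y^*)$. By (6), given the past, a reading is

- right with probability at least $1-\eta$ if $j\le J-1$;
- left with probability at least $1-\eta$ if $j\ge J+2$.

We assume nothing at the positions $J$ and $J+1$.

**Lemma 4.** *There is a search, independent of $\eta$, with the following property. If $\log(1/\omega_J)=O(\ell)$, then with probability $1-o(1/\ell)$ it is correct and uses at most $\kappa_\eta^{-1}\log(1/\omega(A))+O(\ell^{2/3})$ readings.*

*Proof.* The search runs bisection steps, interrupted by occasional checks.

*Bisection.* Divide $[0,1]$ into consecutive intervals of lengths $\omega_0,\dots,\omega_{M-1}$. Let $G$ be the set of multiples of $1/\ell$ in $(0,1/2)$. Maintain a probability density $\mu(z,\alpha)$ on $[0,1]\times G$, initially uniform.

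At each step, let $\bar z$ be the median of the measure $\sum_\alpha(1-2\alpha)\mu(z,\alpha)\,dz$. Take a reading at an index $j$ whose interval contains $\bar z$. Multiply $\mu(z,\alpha)$ by $2(1-\alpha)$ on the indicated side of $\bar z$, and by $2\alpha$ on the other side. These factors are $1\pm(1-2\alpha)$, so the choice of $\bar z$ preserves the total mass.

*Checks.* After every $\lceil\sqrt\ell\rceil$ steps, list in order $0$, $M$, and all positions within distance four of a position used by bisection so far. Run binary search on this list, deciding each comparison by a majority of $2\lceil\ell^{1/8}\rceil+1$ readings. This gives consecutive list elements $j<j'$ that read right and left, respectively. If $j'=j+1$, return $A=\{j-1,j,j+1\}$, omitting indices out of range. Otherwise, resume bisection.

*Bisection comes near $J$.* Let $A^*$ be the set of indices within distance two of $J$. Call a step *near* if its position lies in $A^*$. For large $\ell$, there is $\alpha\in G$ with $\eta\le\alpha\le\eta+1/\ell$. Then $\kappa_\alpha\ge\kappa_\eta-O(\ell^{-1}\log\ell)$.

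Let $W$ be the $\mu$-mass, at this value of $\alpha$, of the intervals indexed by $A^*$. Initially $W\ge\omega(A^*)/\ell$, and always $W\le1$. In a step that is not near, all these intervals lie on one side of $\bar z$, and the reading indicates that side with probability at least $1-\alpha$. The increment of $\log W$ then has conditional mean at least
$$(1-\alpha)\log(2(1-\alpha))+\alpha\log(2\alpha)=\kappa_\alpha,$$
and absolute value at most $\log\ell$.

Set $\tau=\lceil\kappa_\eta^{-1}\log(1/\omega(A^*))+\ell^{2/3}\rceil$, which is $O(\ell)$. Suppose that the search makes $\tau$ steps and none is near. Then the increments sum to at most $\log(\ell/\omega(A^*))$, which is below $\tau\kappa_\alpha$ by $\Omega(\ell^{2/3})$. Apply Azuma's inequality to the process stopped just before the first near step or at termination. It bounds the probability of this event by $\exp(-\Omega(\ell^{1/3}/\log^2\ell))$.

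*The checks are correct.* During the first $\tau+\lceil\sqrt\ell\rceil$ steps, the checks take $O(\sqrt\ell\log\ell)$ majorities. At a position other than $J$ and $J+1$, a majority is wrong with probability $\exp(-\Omega(\ell^{1/8}))$. Assume that none is wrong.

Every check then ends with $j\le J+1$ and $j'\ge J$. If it returns a set, we therefore have $J\in A\subseteq A^*$. After a near step, the list contains every position in $[J-1,J+2]\cap[0,M]$. This forces $j\ge J-1$, and hence $j'=j+1$. So the next check returns a set.

The number of readings is at most $\tau+\lceil\sqrt\ell\rceil+O(\ell^{5/8}\log\ell)$. Since $\omega(A)\le\omega(A^*)$, this is the claimed bound. □

*Proof of Theorem 2.* Run Algorithm 1 with this search. While all searches are correct, $\omega_J\ge\pi(\boldsymbol y^*)$, so (4) gives the hypothesis of Lemma 4. There are $O(\log\ell)$ searches, and each uses $O(\ell)$ readings. By Lemma 3, every position has $\Omega(\ell^2)$ probes, so unqueried probes remain available.

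By a union bound, all searches succeed w.h.p. Summing their costs with (7) gives
$$\kappa_\eta^{-1}\log(1/\pi(\boldsymbol y^*))+O(\ell^{2/3}\log\ell)$$
queries, including the initial ones. The last term is $O(\ell^{3/4})$. The error bound also follows from (7). □

## 6 A Matching Lower Bound

*Proof of Theorem 3.* Fix a generic $v^\circ\in\mathbb R^k$ with $d=\dim(h_{v^\circ})\ge1$. By Theorem 4, some chart $(h'_w)$ of dimension $d$ contains $h_{v^\circ}$ up to a null set. Let $\varphi(v)$ be the parameter $w$ with $h'_w=h_v$ a.e., when one exists. It is unique by (1).

The map $\varphi$ is 0-definable. By (G1), it is defined, $C^2$ and of constant rank near $v^\circ$. If this rank were less than $d$, the image of a small rational box would be a 0-definable null set containing $\varphi(v^\circ)$. This contradicts (G2), so $\varphi$ is a submersion near $v^\circ$. Together with (1), this gives an open box $B\ni v^\circ$ and a constant $C$ such that, for every classifier $g$ and every $\varepsilon>0$,
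$$\mathrm{vol}\{v\in B:\rho(g,h_v)\le\varepsilon\}\le C\varepsilon^d.\tag{8}$$
Also, $\dim(h_v)\le d$ throughout $B$.

Fix $\gamma\in(0,1)$, and let $q=\lfloor(1-\gamma)sd/\kappa_\eta\rfloor$. Let $P_s(v)$ be the probability of reaching error $2^{-s}$ on $h_v$ within $q$ queries. We may truncate or pad the run so that it makes exactly $q$ queries.

Condition on the unlabeled data and the learner's randomness. Each of the $2^q$ answer strings then determines one output. By Hoeffding's inequality, fewer than $\eta q-q^{2/3}$ answers are flipped with probability at most $e^{-2q^{1/3}}$. Under any $v$, a string with at least that many flips has probability at most $2^{-qH(\eta)+O(q^{2/3})}$. Summing over strings, applying (8), and removing the conditioning gives
$$\int_BP_s(v)\,dv\le\mathrm{vol}(B)\,e^{-2q^{1/3}}+C\,2^{q\kappa_\eta-sd+O(q^{2/3})}.$$

Since $q\kappa_\eta-sd\le-\gamma sd$, the right side is summable in $s$. Hence $P_s(v)\to0$ for almost every $v\in B$. As $\dim(h_v)\le d$ on $B$, this implies the claim there.

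Countably many such boxes cover all generic $v$ with $\dim(h_v)\ge1$, and it suffices to consider rational $\gamma$. This completes the proof. □

A learner for multiple target models must in particular learn each of them. Theorem 3 therefore applies whenever one of the models is a tame architecture containing the ground truth.

## 7 Conclusion

For a tame ground truth and a regular distribution, one query strategy serves all target models at an exponential rate. Its leading constant depends only on the dimension of the ground truth and on the noise bound. For binary labels and almost all weights, knowing the correct architecture does not improve this constant.

The results are asymptotic, and the pool size at which they take effect can be very large. The learner also enumerates definable families, so it is not a practical procedure. It remains open whether the same constant can be attained efficiently for specific architectures, and whether Remark 2 holds when the generator is unknown.

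## References

[1] S.-J. Huang, Y. Li, and Y.-P. Tang. Active learning for multiple target models. Extended version of the paper by Y.-P. Tang and S.-J. Huang in *NeurIPS*, 2022.

[2] D. Lowell, Z. C. Lipton, and B. C. Wallace. Practical obstacles to deploying active learning. In *EMNLP-IJCNLP*, 2019.

[3] M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80:111–139, 2010.

[4] S.-J. Huang, Y. Li, Y. Sun, and Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. In *ICLR*, 2024.

[5] S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.

[6] S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13:1469–1587, 2012.

[7] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. In *NeurIPS*, 2024.

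[8] E. J. Friedman. Active learning for smooth problems. In *COLT*, 2009.

[9] L. Wang. Sufficient conditions for agnostic active learnable. In *NIPS*, 2009.

[10] Y. Zhu and R. Nowak. Active learning with neural networks: Insights from nonparametric statistics. In *NeurIPS*, 2022.

[11] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020.

[12] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[13] A. Soltani Moakhar, T. Laoaron, F. Ghahremani, K. Banihashem, and M. Hajiaghayi. Active learning for decision trees with provable guarantees. arXiv:2601.20775, 2026.

[14] S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11:23–35, 1993.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

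[16] A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Mathematica*, 5:397–421, 1999.

[17] J. Pila and A. J. Wilkie. The rational points of a definable set. *Duke Mathematical Journal*, 133:591–616, 2006.

[18] A. Daniilidis and C. H. J. Pang. Continuity and differentiability of set-valued maps revisited in the light of tame geometry. *Journal of the London Mathematical Society*, 83:637–658, 2011.

[19] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38:933–967, 1959.

[20] J. Rissanen. Modeling by shortest data description. *Automatica*, 14:465–471, 1978.

[21] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9:136–143, 1963.

[22] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10:223–231, 1974.

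[23] L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. In *ICALP*, 2024.

[24] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15:201–221, 1994.
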